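# Maximizing Deep Submodular Functions of Fixed Width over a Matroid: A Lower Bound and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a monotone deep submodular function (DSF) with $m\ge2$ first-layer units can be maximized over a rank-$k$ matroid on $n$ elements, given by an independence oracle. For fixed $m$ and a bounded ratio of first-layer weights, the gradient method of Bai, Noble and Bilmes has relative loss $O(\sqrt{\log k/k})$. We show that in this setting a loss of $\epsilon$ requires $2^{\Omega(\epsilon^{-(m-1)/m})}$ queries. We then show that the exponent $(m-1)/m$ is exact: a randomized algorithm has expected loss at most $\epsilon$ and cost $2^{\epsilon^{-(m-1)/m}(m+\log(n/\epsilon))^{O(1)}}$, for every depth and all nonnegative weights. Hence, for fixed $m$ and $n$ polynomial in $k$, the smallest loss that can be guaranteed with $2^{o(k)}$ queries is $k^{-m/(m-1)}$, up to logarithmic factors. The algorithm also computes approximate Pareto sets for $m$ nonnegative linear objectives on any matroid.

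## 1 Introduction

A DSF passes a few modular features of a set through layers of concave functions and nonnegative sums [4]. Bai, Noble and Bilmes [1] maximize a DSF over a rank-$k$ matroid by gradient ascent on its concave extension, followed by pipage rounding. Let $m=|V^{(1)}|$ be the width of the first layer, and let $\rho=w_{\max}/w_{\min}$ be the ratio of its weights. Their analysis gives the approximation factor

$$\max_{0<\delta<1}(1-\epsilon)(1-\delta)\left[1-m\,e^{-\delta^2k/(2\rho)}\right].\tag{1}$$

More gradient steps reduce $\epsilon$, but they do not affect the remaining loss, which depends on the rank. We determine what it costs to remove that loss when $m$ is fixed.

- **A lower bound (Theorem 1).** Guaranteeing a loss below a constant times $k^{-m/(m-1)}$ takes as many queries as exhaustive search, up to a polynomial factor. This holds with one hidden layer and any fixed $\rho>1$.
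- **A nearly matching algorithm (Theorem 2).** A loss larger by only a polylogarithmic factor can be reached in subexponential time. More generally, the logarithm of the query complexity is $\epsilon^{-(m-1)/m}$, up to factors polylogarithmic in $n/\epsilon$.

The lower bound has a short proof. Most of our work goes into showing that it is essentially the strongest possible.

### 1.1 Background and Related Work

Relax-and-round guarantees have been sharpened for concave coverage [2, 11] and for sums of matroid rank functions [14]. Those results give constant factors at unbounded width.

At fixed width, our problem is one of multi-objective optimization. The known schemes for general matroids [6, 12] guess the heavy elements of the optimum and round a linear program. This gives cost $n^{\mathrm{poly}(m)/\epsilon}$. For one objective and one budget, Doron-Arad, Kulik and Shachnai [7] obtain $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$. Eisenbrand, Rohwedder and Węgrzycki [10] solve exact problems with small integer weights, by guessing how many elements have each weight. Rounding real weights to accuracy $\epsilon$ can produce $1/\epsilon$ or more distinct weights. We know of no earlier bound for general matroids whose exponent is sublinear in $1/\epsilon$, even for $m=2$.

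The closest lower bound is also due to Doron-Arad, Kulik and Shachnai [8]. They rule out fully polynomial schemes for matroid problems with a linear constraint by hiding a set of prescribed sum in a paving matroid, in the tradition of Jensen and Korte [15]. Theorem 1 is a multidimensional version of their construction, realized by a DSF.

The oracle model matters. For explicitly represented linear matroids and fixed $m$, a randomized fully polynomial scheme follows from [5, 16].

Our algorithm draws on four known ideas:

- cost scaling for matroid intersection [19];
- region growing in digraphs [18], which [3] combines with cost scaling;
- the rescaled perceptron [9];
- isolating a base by passing to successive faces [13].

## 2 Background and Problem Setup

Let $V$ be a ground set of size $n$, and let $\mathcal M$ be a matroid of rank $k$ on $V$, accessed by independence queries. For numbers or vectors $x_e$, write $x(A)=\sum_{e\in A}x_e$. Norms are Euclidean and logarithms are binary.

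A monotone DSF of width $m$ has the form

$$f(A)=G\big(w_1(A),\dots,w_m(A)\big).\tag{2}$$

The weights $w_j(e)\ge0$ are given explicitly. The function $G$ is built from nonnegative sums and nondecreasing concave functions that vanish at zero. An added nonnegative modular term counts as one more unit.

Whatever the depth, $G$ is nondecreasing and concave, and $G(0)=0$. The only consequence we need is

$$w_j(Y)\ge(1-\epsilon)w_j(B)\ \text{ for all }j\quad\Longrightarrow\quad f(Y)\ge(1-\epsilon)f(B).\tag{3}$$

An algorithm has *loss* at most $\epsilon$ if it returns an independent set $\hat X$ with $\mathbb Ef(\hat X)\ge(1-\epsilon)\max_{X\in\mathcal M}f(X)$.

## 3 The Lower Bound

**Theorem 1.** *Let $m\ge2$, $k\ge1$, $\rho>1$ and $\alpha=\min(\rho-1,1)$. There is a DSF on $2k$ elements, with one hidden layer of $m$ units and weights in $[1,\rho]$, that has the following property. Every randomized algorithm whose loss is at most*
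$$\frac{\alpha}{8m^2}\,k^{-m/(m-1)}$$
*on all rank-$k$ matroids makes at least $4^k/(2k)^{m+2}-1$ queries in the worst case.*

The proof is in Appendix A. For fixed $m$ and $\rho$, taking $k=\lfloor(\alpha/(8m^2\epsilon))^{(m-1)/m}\rfloor$ gives the bound $2^{\Omega(\epsilon^{-(m-1)/m})}$.

## 4 A Nearly Matching Algorithm

The natural approach is to put elements with similar weights into classes, guess how many optimal elements each class contains, and apply matroid intersection. However, each chosen element then contributes an error as large as the diameter of its class, and these $k$ errors can add up. The next lemma reduces the total error to a polylogarithmic number of diameters. It also handles one coordinate, $p$, without any grouping, which is why the exponent involves $m-1$.

Throughout, $L$ is an integer larger than a suitable absolute constant. Two sets have the *same counts* if they meet each class in equally many elements.

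**Lemma 1.** *Let $V$ be partitioned into $c$ nonempty classes, and let $L\ge\max(\log n,d+1)$. Let $u_e\in\mathbb R^d$ and $p_e\in\mathbb R$ satisfy $\|u_e\|\le1$ and $|p_e|\le2^L$. There is a sampler, using $\mathrm{poly}(n,L)$ queries and arithmetic operations, with the following property. For every base $B$, with probability at least $2^{-cL^{69}}$, it outputs a base $Y$ with the same counts as $B$ and*
$$\|u(Y)-u(B)\|\le L^{69},\qquad p(Y)\ge p(B)-L^{69}.$$

We prove this in Appendix B. In Appendix C we balance the number of classes against the number of heavy elements to obtain the following.

**Theorem 2.** *For every matroid, every monotone DSF of width $m\ge2$ and every $\epsilon\in(0,1)$, a randomized algorithm attains loss at most $\epsilon$ with*
$$2^{\,\epsilon^{-(m-1)/m}\,(m+\log(n/\epsilon))^{C}}$$
*queries, evaluations of $f$ and arithmetic operations, where $C$ is an absolute constant.*

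*Within the same bound it produces a list of bases. With probability at least $1-\epsilon$, for every base $B$ the list contains a base $Y$ with $w_j(Y)\ge(1-\epsilon)w_j(B)$ for all $j$.*

**Corollary 1.** *Fix $m\ge2$, $\rho>1$ and $b\ge2$. On instances with width $m$, weights in $[1,\rho]$ and $n\le k^b$, every algorithm with $2^{o(k)}$ queries has worst-case loss $\Omega(k^{-m/(m-1)})$. Some algorithm of cost $2^{o(k)}$ has loss $k^{-m/(m-1)}\log^{O(1)}k$.*

*Proof.* The first claim follows from Theorem 1. For the second, apply Theorem 2 with $\epsilon=(\log^{C+1}k/k)^{m/(m-1)}$. ∎

The constant $C$ is large, so Theorem 2 locates the barrier but is not a practical method. Its dependence on $n$ is quasi-polynomial. Appendix D makes that dependence linear when $m$ and $\rho$ are fixed, for the ranks at which (1) falls short of $1-\epsilon$.

## A Proof of Theorem 1

We first build a DSF that has many optimal $k$-sets, no two of which differ by one swap. We then let the matroid forbid all but one of them.

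Put $d=m-1$ and $s=\lceil(2k)^{1/d}\rceil$, so that $s\le2(2k)^{1/d}\le4k^{1/d}$. Give the $2k$ elements distinct labels $x_e\in\{0,\dots,s-1\}^d$. Define

$$w_j(e)=1+\frac{\alpha x_{e,j}}{ds}\quad(j\le d),\qquad w_m(e)=1+\alpha-\frac{\alpha}{ds}\sum_{j\le d}x_{e,j}.$$

All weights lie in $[1,\rho]$, and $\sum_jw_j(e)=m+\alpha$ for every $e$.

On $k$-sets, the sum $x(A)$ takes at most $(ks)^d\le(2k)^m$ values. Let $\mathcal F$ be the family of $k$-sets with the most common value. Then

$$|\mathcal F|\ge\binom{2k}{k}(2k)^{-m}\ge4^k(2k)^{-m-1}.$$

Let $T_j$ be the common value of $w_j$ on $\mathcal F$, and define

$$f(A)=\sum_{j=1}^m\min\big(w_j(A),T_j\big).$$

Members of $\mathcal F$ have value $f^*=k(m+\alpha)$. For any other $k$-set, the deviations $w_j(A)-T_j$ sum to zero, and one of them has absolute value at least $\alpha/(ds)$. Hence $f(A)\le f^*-\alpha/(ds)$. Smaller sets satisfy the same bound, since their value is at most $(k-1)(m+\alpha)$. So every set of size at most $k$ outside $\mathcal F$ has relative loss at least

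$$\frac{\alpha}{dsk(m+1)}\ge\frac{\alpha}{4m^2}k^{-m/(m-1)}.\tag{4}$$

The labels are distinct, so no two members of $\mathcal F$ differ by one swap. For $B\in\mathcal F$, call a set independent in $\mathcal M_B$ if it has size at most $k$ and is not in $\mathcal F\setminus\{B\}$.

This defines a matroid of rank $k$. The only nontrivial case of augmentation has $|I|=k-1$ and $|J|=k$. Either $I\subset J$, or $J$ offers two extensions of $I$, and at most one of them is in $\mathcal F$.

By (4), an algorithm with the stated loss must output $B$ on $\mathcal M_B$ with probability at least $1/2$. Suppose it makes at most $q$ queries, and count its output as one more.

Fix its random bits, and run it for at most $q$ queries against the oracle that rejects all of $\mathcal F$. This oracle differs from that of $\mathcal M_B$ only at $B$. The algorithm can therefore output $B$ on $\mathcal M_B$ only if $B$ is among the at most $q+1$ sets of this run. For a uniformly random $B$, we get $(q+1)/|\mathcal F|\ge1/2$, which proves the theorem. ∎

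## B Proof of Lemma 1

We start with two standard facts. An *exchange* for a base $Y$ is a pair $(a,b)$ with $a\in Y$ and $b\notin Y$ such that $Y-a+b$ is a base.

**Lemma 2 (Adopted from [17, Chapters 39–40]).** *Let $Y$ be a base of a matroid.*

*(a) If the exchanges contain exactly one perfect matching between $I\subseteq Y$ and $J\subseteq V\setminus Y$, then $(Y\setminus I)\cup J$ is a base.*

*(b) If $h_b\ge h_a$ for every exchange $(a,b)$, then $Y$ has minimum $h$-weight. The bases of minimum weight are the bases of a matroid.*

The plan is to move the unknown base $B$ by small steps that preserve its counts and nearly preserve its weights. When no step improves a suitable cost, one number per class almost explains why. The sampler guesses these numbers, and enough of them identify the current base. The steps themselves occur only in the analysis. The sampler is listed in Appendix E.

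### B.1 A short step or a short record

Let $\theta=L^{-6}/4$, and let $[e]$ denote the class of $e$.

**Definition 1.** A *record* consists of a set $\Gamma$ of classes and, for each class $i$, a number $\pi(i)\in\theta\mathbb Z\cap[-4^L,4^L]$. Given costs $q_e$, a record determines integers $h_e$, fractional parts $\varphi_e\in[0,1)$ and a set $Z$ by

$$q_e+\pi([e])=h_e+\varphi_e,\qquad Z=\{e:[e]\in\Gamma\text{ or }\varphi_e<4\theta\}.$$

There are at most $2^{4Lc}$ records.

**Lemma 3.** *Let $Y$ be a base of a matroid $\mathcal N$ on $V$, and let $X\subseteq V$. Suppose $|q_e|\le Q$ for all $e$, where $Q$ is an integer with $1\le Q\le L^{15}$. Then at least one of the following holds.*

*(i) Some base $Y'$ with the same counts as $Y$ satisfies $1\le t\le QL^{15}$ and $q(Y')\le q(Y)-L^{-7}t$, where $t=|Y'\triangle Y|$.*

*(ii) For some record, $|Z\cap X|\le L^{-5}(|X|+c)$, and $Y$ has minimum $h$-weight among the bases that agree with it on $Z$.*

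*Proof.* Form a digraph on the classes, allowing loops and parallel arcs. Each exchange $(a,b)$ gives an arc from $[a]$ to $[b]$ of length $q_b-q_a+\theta$. Put $g=100QL^{14}$.

**Case 1: some cycle with at most $g$ arcs has negative length.** Call a pair $I\subseteq Y$, $J\subseteq V\setminus Y$ *matched* if $I$ and $J$ have the same counts and the exchanges contain a perfect matching between them. Its *value* is $q(J)-q(I)+\theta|I|$.

The cycle gives a matched pair of negative value with $|I|\le g$. Choose an inclusion-minimal such pair, and let $\nu<0$ be its value. We claim that its perfect matching is unique.

Suppose that $\mu_1\ne\mu_2$ are two perfect matchings, directed from $I$ to $J$. Let $\tau:J\to I$ be a bijection that preserves classes. Consider the digraph on $I\cup J$ formed by $\mu_1$, $\mu_2$ and two copies of $\tau$. Each of its cycles defines a matched pair. By minimality, every non-Hamiltonian cycle has nonnegative value. In particular, $\mu_1\cup\tau$ is a single Hamiltonian cycle.

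An arc of $\mu_2\setminus\mu_1$ is a chord of that cycle, and closes a shorter cycle. Remove the arcs of the shorter cycle and decompose the remaining arcs into cycles. Every vertex lies on exactly two cycles of the full decomposition, so their values sum to $2\nu$. At most one of them is Hamiltonian. Thus $2\nu\ge\nu$, a contradiction.

By Lemma 2(a), $Y'=(Y\setminus I)\cup J$ is a base. It satisfies (i), since $t=2|I|\le2g$ and $\theta/2\ge L^{-7}$.

**Case 2: there is no such cycle.** Then every closed walk with at most $g$ arcs has nonnegative length. Give class $i$ the mass $1+|X\cap i|$. The total mass is $|X|+c\le2n$.

We first delete classes until, within each strong component, every class can reach every other in at most $4L^8$ arcs. Suppose that a component contains classes $i,j$ for which this fails. Within the component, the out-ball of $i$ and the in-ball of $j$, both of radius $2L^8$ arcs, are disjoint. One of them contains at most half of the classes of the component.

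Grow that ball one layer at a time. Since $(1+L^{-7})^{2L^8}>2n$, some layer has mass at most $L^{-7}$ times that of the ball inside it. Delete this layer and charge its mass to the inner ball. Every class in the inner ball now lies in a strong component of at most half the previous size, so each class is charged at most $L$ times. The deleted set $\Gamma$ therefore has mass at most $L^{-6}(|X|+c)$.

Put $t_0=96QL^{14}$. A remaining cycle with at most $t_0$ arcs has nonnegative length. A remaining cycle with $t>t_0$ arcs can be cut into at most $2t/t_0$ paths of at most $t_0$ arcs each. Each path can be closed by at most $4L^8$ arcs of length at most $3Q$, and the resulting walk has at most $g$ arcs. The length of the cycle is therefore at least

$$-(2t/t_0)\cdot12QL^8=-\theta t.$$

Add $\theta$ to each remaining arc length and round up to a multiple of $\theta$. No cycle is now negative. For a remaining class $i$, let $-\pi(i)$ be the least length of a path ending at $i$, the empty path included. Put $\pi=0$ on $\Gamma$. Then $0\le\pi\le2Qc$, and every exchange between remaining classes satisfies

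$$q_b+\pi([b])\ge q_a+\pi([a])-3\theta.\tag{5}$$

Finally, add to all values of $\pi$ one of the $L^6$ multiples of $4\theta$ in $[0,1)$. Each element has $\varphi_e<4\theta$ for exactly one of these shifts. Choose a shift for which at most $L^{-6}|X|$ elements of $X$ do. This gives the bound on $|Z\cap X|$.

If $(a,b)$ is an exchange with $a,b\notin Z$, then (5) and $\varphi_a\ge4\theta$ give $h_b\ge h_a$. Apply Lemma 2(b) after contracting $Y\cap Z$ and deleting $Z\setminus Y$. This proves (ii). ∎

In case (ii), to *restrict* $\mathcal N$ means to keep only the bases $Y'$ with $Y'\cap Z=Y\cap Z$ and $h(Y')=h(Y)$. By Lemma 2(b), these are the bases of a matroid. Any two of them with the same counts satisfy

$$q(Y')-q(Y'')=\varphi(Y')-\varphi(Y''),\tag{6}$$

because the contributions of $h$ and $\pi$ cancel.

### B.2 Halving the distance to a good base

The sampler keeps a set $A$, not necessarily independent, as its estimate of the current base. One call of Algorithm 1 improves this estimate.

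**Lemma 4.** *Let $A\subseteq V$, let $Y^\circ$ be a base of $\mathcal M$, and put $D=|Y^\circ\triangle A|$. With probability at least $2^{-cL^7}$, Algorithm 1 returns a set $A'$ for which there is a base $Y$, with the same counts as $Y^\circ$, such that*

$$\|u(Y)-u(Y^\circ)\|\le2L^{67},\qquad p(Y)\ge p(Y^\circ)-L^{58},\qquad|Y\triangle A'|\le D/2+cL^{67}.$$

*Proof.* Start with $\mathcal N=\mathcal M$ and $Y=Y^\circ$. We describe a process that moves $Y$ and restricts $\mathcal N$, always applying Lemma 3 with $X=Y\triangle A$. The process specifies the correct guesses for Algorithm 1. Call a base of the current $\mathcal N$ *admissible* if it has the same counts as $Y^\circ$.

**Stage 1: the coordinate $p$.** We keep a scale $\sigma$ and numbers $|\tilde p_e|\le1$ such that $p-\sigma\tilde p$ has the same sum on all admissible bases. Initially $\sigma=2^L$ and $\tilde p=p/\sigma$.

In a phase, put $q=-2\tilde p$ and take steps from Lemma 3(i) until one of two events occurs.

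- If $\tilde p(Y)$ has gained at least $L^{58}$ during this phase, Stage 1 ends.
- If no step is available, restrict $\mathcal N$ by Lemma 3(ii), replace $\tilde p$ by $-\varphi$, and halve $\sigma$. Equation (6) preserves the invariant. Stage 1 ends if now $\sigma=1$, and otherwise a new phase begins.

There are at most $L$ phases. In each, the sizes $t$ of the steps sum to at most $2L^{65}+2L^{15}$. Hence Stage 1 changes at most $L^{67}$ elements of $Y$. It never decreases $p(Y)$. At its end,

$$\sigma=1\quad\text{or}\quad p(Y)\ge p(Y^\circ)+\sigma L^{58}.\tag{7}$$

**Stage 2: setup.** From now on, $\sigma$ and $\tilde p$ stay fixed. Put $v_e=(u_e,\tilde p_e)$.

We keep a subspace $W\subseteq\mathbb R^{d+1}$, vectors $r_e\in W$ with $\|r_e\|\le2$, and a linear map $\Lambda:W\to\mathbb R^{d+1}$ of norm at most one. For all admissible $Y',Y''$ they satisfy

$$\big\|v(Y')-v(Y'')-\Lambda\big(r(Y')-r(Y'')\big)\big\|\le d+1-\dim W.\tag{8}$$

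Initially $W=\mathbb R^{d+1}$, $r=v$, and $\Lambda$ is the identity.

Let $\mathrm{Net}(W)$ be the orthogonal projection onto $W$ of the grid $(2^{-3L}\mathbb Z\cap[-2^L,2^L])^{d+1}$. It has at most $2^{5L^2}$ points. Every vector of $W$ of norm at most $2^L$ is within $4^{-L}$ of one of them. For $y\ne0$, let $P_y$ be the orthogonal projection onto the line through $y$.

The *signature* of an element is the sequence of its values $h_e$ in all restrictions so far. Let $U$ be the set of elements that share their signature with another element. While $|U|>cL^4$, we perform a *drop* if $\Lambda$ has a singular value at most $4^{-L}$, and a *phase* otherwise.

**A drop.** Choose $y\in\mathrm{Net}(W)$ within $4^{-L}$ of a unit vector whose image has norm at most $4^{-L}$. Then $\|\Lambda P_y\|\le4\cdot4^{-L}$. Replace $r_e$ by $r_e-P_yr_e$, and restrict $\Lambda$ to the new subspace $W\cap y^\perp$. The error in (8) grows by at most $8n4^{-L}\le1$, as permitted.

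**A phase.** Draw independent uniform bits $\xi_e$, and put

$$\ell_e=\begin{cases}3L^3+\xi_e,&e\notin A,\\-(3L^3+\xi_e),&e\in A.\end{cases}\tag{9}$$

Up to an additive constant, $\ell(Y)=\sum_{e\in Y\triangle A}(3L^3+\xi_e)$. Let $Y_0$ be the base at the start of the phase, and define

$$z=r(Y)-r(Y_0),\qquad\Psi(Y)=\ell(Y)+L^{-40}\|z\|^2.$$

We apply Lemma 3 repeatedly, with costs that depend on $z$. In case (i) we take the step. Write $\Delta=r(Y')-r(Y)$, so that $\|\Delta\|\le2t$.

*If $\|z\|\le L^{54}$,* choose $y\in\mathrm{Net}(W)$ within $4^{-L}$ of $2L^{-40}z$. Use $q_e=\ell_e+\langle y,r_e\rangle$ and $Q=L^{15}$. A step has $t\le L^{30}$, and it changes $\Psi$ by at most

$$-L^{-7}t+2\cdot4^{-L}t+4L^{-40}t^2<0.$$

If no step is available, restrict $\mathcal N$ and end the phase. We call this ending a *split*.

*If $\|z\|>L^{54}$,* choose $y\in\mathrm{Net}(W)$ within $4^{-L}$ of $z/\|z\|$. Use $q_e=L^2\langle y,r_e\rangle$ and $Q=L^3$. A step has $t\le L^{18}$ and $\langle z/\|z\|,\Delta\rangle\le-L^{-9}t/2$. It changes $\|z\|^2$ by at most

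$$-L^{45}t+4t^2\le-L^{45}t/2,$$

and so changes $\Psi$ by at most $L^4t-L^5t/2<0$.

If no step is available, restrict $\mathcal N$ and end the phase with the *rescaling*

$$r_e\leftarrow r_e-P_yr_e+\frac{2\varphi_e}{L^2\|y\|^2}\,y,\qquad\Lambda\leftarrow\Lambda\,(\mathrm{Id}-P_y/2).\tag{10}$$

Consider two bases that remain admissible. By (6), the update doubles the component of $r(Y')-r(Y'')$ along $y$ and leaves the orthogonal component unchanged. So (8) is preserved.

Every step decreases $\Psi$, so every phase ends. Only steps of the first kind can increase $\|z\|$, and so $\|z\|\le2L^{54}$ throughout.

**The number of rescalings.** The product of the singular values of $\Lambda$ is always at most one, and a rescaling halves it. After at most $2L\dim W$ rescalings, a drop is therefore due. When $W=\{0\}$, no rescaling can occur. In total there are at most $2L^3$ rescalings.

Initially $\|r_e\|^2\le2$. Each rescaling adds at most $16L^{-4}$, and drops add nothing. So $\|r_e\|\le2$ holds throughout, as required.

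**The number of splits.** Before the bits of a phase are drawn, fix at least $|U|/3$ disjoint pairs of elements with equal signatures.

Fix any $y\in\mathrm{Net}(W)$ and any record, and consider the values $h_e$ that a split with these choices would produce. Flipping $\xi_e$ changes $h_e$ by one. So each pair receives two different values with probability at least $1/2$, independently of the other pairs. By Hoeffding's inequality, fewer than a quarter of the pairs are separated with probability at most $e^{-|U|/24}$.

Call the bits *good* if at least a quarter of the pairs are separated for every $y$ and every record. Since $|U|>cL^4$, a union bound over the $2^{5L^2+4Lc}$ choices shows that the bits are good with probability at least $1/2$. Assume that they are good in every phase.

Let $\Phi=\sum_e\log n_e$, where $n_e$ is the number of elements with the signature of $e$. This quantity never increases, and $\Phi\le L|U|\le4^L$. In each separated pair, at least one element has its $n_e$ halved or better. A split therefore reduces $\Phi$ by at least $|U|/12\ge\Phi/(12L)$. After $24L^2$ splits we would have $\Phi<1$, and hence $U=\emptyset$.

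Thus the process stops, and the two stages together have at most $L+2L^3+24L^2\le3L^3$ phases.

**The weights of the final base.** By (8), a phase of Stage 2 changes $v(Y)$ by at most $2L^{54}+L$. The whole stage changes it by at most $L^{58}$. Together with Stage 1, this proves the bound on $u$. Stage 2 decreases $p(Y)$ by at most $\sigma L^{58}$, so (7) proves the bound on $p$.

**The new estimate.** Throughout a phase of Stage 2 we have $\ell(Y)\le\Psi(Y)\le\ell(Y_0)$. By (9),

$$|Y\triangle A|\le\Big(1+\frac1{3L^3}\Big)|Y_0\triangle A|.$$

Hence $|Y\triangle A|\le3(D+L^{67})$ at all times.

Let $Z^*$ be the union of the final $U$ and the sets $Z$ of all restrictions. After a restriction, $Y$ never changes on its set $Z$. So the final base satisfies

$$|(Y\triangle A)\cap Z^*|\le3L^3\cdot L^{-5}(3D+3L^{67}+c)+cL^4\le\frac D4+\frac{cL^{67}}2.\tag{11}$$

The elements outside $Z^*$ have distinct signatures. Order them lexicographically. For $J\subseteq Z^*$, let $S(J)$ consist of the elements $e\notin Z^*$ that are not spanned in $\mathcal M$ by $J$ together with the elements preceding $e$.

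We claim that $S(Y\cap Z^*)=Y\setminus Z^*$. Let $(a,b)$ be an exchange for $Y$ in $\mathcal M$ with $a,b\notin Z^*$. The base $Y-a+b$ survives every restriction before the first one in which $h_a\ne h_b$. In that restriction, the minimality of $h(Y)$ gives $h_a<h_b$. Thus $a$ precedes $b$. So every $b\notin Y\cup Z^*$ is spanned by $Y\cap Z^*$ together with the elements of $Y$ that precede it. Since $Y$ is independent, the claim follows.

Adding one element to $J$ can only shrink $S(J)$. It does so by at most one element, because

$$|S(J)|=\operatorname{rank}\big(J\cup(V\setminus Z^*)\big)-\operatorname{rank}(J).$$

Consequently $A'=(A\cap Z^*)\cup S(A\cap Z^*)$ satisfies $|Y\triangle A'|\le2|(Y\triangle A)\cap Z^*|$. With (11), this is the required bound.

**The probability.** Computing $A'$ requires no knowledge of $Y$ or $\mathcal N$. It requires only the bits, the sequence of operation types, the vectors $y$ and the records.

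There are at most $4L^3$ operations. For each one, conditionally on the past, Algorithm 1 draws good bits where they are needed and guesses correctly with probability at least $\frac16 2^{-5L^2-4Lc}$. It guesses correctly whether to continue with probability $1/2$ each time. The product of these probabilities is at least $2^{-cL^7}$. ∎

Now we finish the proof of Lemma 1. Start from $A=\emptyset$ and the base $B$, and apply Lemma 4 a total of $L$ times. With probability at least $2^{-cL^8}$, there is a base $Y$ that satisfies the conclusions of Lemma 1 and has

$$|Y\triangle A|\le n2^{-L}+2cL^{67}\le3cL^{67}.$$

Algorithm 2 guesses this symmetric difference with probability at least $(n+1)^{-3cL^{67}}\ge2^{-6cL^{68}}$. The overall probability is at least $2^{-cL^{69}}$. ∎

## C Proof of Theorem 2

Let $L$ be the least sufficiently large integer with $L\ge m+\log(n/\epsilon)$. Put

$$K=\epsilon^{-(m-1)/m},\qquad s=\lfloor\epsilon^{-1/m}\rfloor,\qquad a=s\epsilon L^{-70}.$$

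Then $s^{m-1}\le K$ and $1/a\le2KL^{70}$. Fix a base $B$. We describe one trial, assuming that its guesses are correct for $B$.

**Scaling.** For each $j$, guess whether $w_j(B)=0$, and if so replace $w_j$ by zero. Otherwise guess a number $T_j$ with $T_j\le w_j(B)\le2T_j$, and divide $w_j$ by it. Some number of the form $2^iw_j(e)$, with $e\in V$ and $0\le i\le L$, qualifies. These guesses take $O(L^2)$ bits.

**Heavy elements.** Call an element *heavy* if one of its scaled weights exceeds $a$. The base $B$ has at most $2m/a\le4KL^{71}$ heavy elements. Guess and contract them, and delete all other heavy elements. If nothing remains, we have found $B$.

**Light elements.** Divide $[0,a]^{m-1}$ into $s^{m-1}$ cubes of side $\epsilon L^{-70}$. Classify the remaining elements by the cube that contains their first $m-1$ weights.

Put $\gamma=\epsilon L^{-69}$. Let $\gamma u_e$ be the vector of those $m-1$ weights minus the lower corner of the cube, and let $\gamma p_e=w_m(e)$. Then $\|u_e\|\le\sqrt m/L\le1$ and $|p_e|\le s/L\le2^L$.

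Apply Lemma 1 to the minor, add back the contracted elements, and call the result $Y$. When the sampler succeeds, the corners cancel because the counts agree. Hence, for every nonzero scaled $w_j$,

$$w_j(Y)\ge w_j(B)-\gamma L^{69}=w_j(B)-\epsilon\ge(1-\epsilon)w_j(B).$$

A trial therefore succeeds for $B$ with probability at least $2^{-KL^{73}}$.

Run $\lceil(n+L)2^{KL^{73}}\rceil$ independent trials, and list the outputs that are bases. There are at most $2^n$ bases, so the list serves all of them except with probability at most $2^ne^{-n-L}\le\epsilon$.

Return the best listed base, or any base if the list is empty. By (3), the loss is at most $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

## D The Case of a Bounded Weight Ratio

One might ask whether the factor $\log n$ in the exponent matters in the setting of [1]. For fixed $m$ and $\rho$, the guarantee (1) already gives loss $\epsilon$ once $k$ exceeds a constant times $\epsilon^{-2}\log(1/\epsilon)$. For small $\epsilon$, the next lemma covers all remaining ranks.

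**Lemma 5.** *Fix $m\ge2$ and $\rho>1$. If all weights lie in $[1,\rho]$, $\epsilon\le1/4$ and $k\le\epsilon^{-3}$, then loss $\epsilon$ can be attained at cost*
$$O\big(n\log(1/\epsilon)\big)+2^{\,O(\epsilon^{-(m-1)/m}\log^C(1/\epsilon))}.$$

*Proof.* Group the elements by rounding each weight down to a power of $1+\epsilon/2$. There are $O(\epsilon^{-m})$ groups. Keep a maximal independent subset of each, which takes $n$ queries in total.

Suppose that a base $B$ contains a discarded element $e$. The kept elements of its group span $e$, while $B-e$ does not. So one of them can replace $e$. Repeating this gives a base of kept elements whose weights are all at least $1-\epsilon/2$ times those of $B$.

Only $O(\epsilon^{-m-3})$ elements are kept. Apply (3), and then Theorem 2 with accuracy $\epsilon/2$ to the kept elements. ∎

## E Algorithm for Sampling a Base

Algorithm 2 is the sampler of Lemma 1, and Algorithm 1 is its subroutine. To *guess* means to choose uniformly at random. A run is abandoned if a guess makes an operation undefined.

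**Algorithm 1: IMPROVE($A$)**

1. Set $\tilde p\leftarrow p/2^L$.
2. Repeat at most $L$ times, guessing before each iteration whether to stop:
   - Set $q\leftarrow-2\tilde p$ and guess a record. Store $(h,Z)$ and set $\tilde p\leftarrow-\varphi$.
3. Set $r_e\leftarrow(u_e,\tilde p_e)$ and $W\leftarrow\mathbb R^{d+1}$.
4. Repeat at most $4L^3$ times, guessing before each iteration whether to stop. Draw $\xi$ and form $\ell$ by (9). Then guess $y\in\mathrm{Net}(W)$, a record, and one of three operations:
   - *Drop.* Set $r_e\leftarrow r_e-P_yr_e$ and $W\leftarrow W\cap y^\perp$.
   - *Split.* Set $q_e\leftarrow\ell_e+\langle y,r_e\rangle$ and store $(h,Z)$.
   - *Rescale.* Set $q_e\leftarrow L^2\langle y,r_e\rangle$, store $(h,Z)$, and update $r$ by (10).
5. From the stored pairs, compute the signatures, $U$ and $Z^*$.
6. Return $(A\cap Z^*)\cup S(A\cap Z^*)$.

**Algorithm 2: SAMPLE**

1. Set $A\leftarrow\emptyset$.
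2. Repeat $L$ times: $A\leftarrow$ IMPROVE($A$).
3. Guess $3cL^{67}$ symbols from $V\cup\{\text{blank}\}$, and let $R$ be the set of elements among them.
4. Return $A\triangle R$ if it is a base.
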